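# A Short Proof of the Budget Allocation Rules for Selecting Simplest Good Enough Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yan, Zhou, and Chen gave two rules for dividing a simulation budget among $K$ designs when the simplest good enough designs are sought. The first asymptotically maximizes a posterior probability of correct selection, and the second a lower bound on such a probability. We prove both results by one elementary comparison at a fixed budget. The setting is theirs: posteriors are independent and normal, sample means and positive variances are held fixed, and no sample mean lies on a threshold with which it is compared. The proof uses the union bound and one substitution in an integral. It needs no optimality conditions, tail asymptotics, or large deviation theory. It also shows that every exact maximizer is within a bounded number of replications of the rule, uniformly in the budget.**

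***Note to Practitioners*—The two rules were derived for a budget that tends to infinity. For fixed estimates of the means and variances under the normal model, this paper bounds what they lose at a finite budget. After an explicit number of extra replications, which does not grow with the budget, each rule has a higher objective value than every allocation of the original budget. The guarantee concerns a single allocation, and does not cover procedures that update the estimates sequentially.**

***Index Terms*—optimal computing budget allocation, ranking and selection, feasibility determination, complexity.**

## I. Introduction

An inventory policy with few thresholds is easier to operate than one with many, so a manager may prefer it whenever its cost is acceptable. When costs must be estimated by simulation, this preference leads to a selection problem. Among $K$ designs of known complexity, one looks for the $m$ simplest that meet a performance requirement, using $T$ replications in total.

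Yan, Zhou, and Chen [1] studied this problem in the optimal computing budget allocation (OCBA) framework [2], [3]. Their main results, Theorems 1 and 3 of [1], say that each relevant design should asymptotically receive a budget proportional to its variance divided by its squared distance from a threshold. Their derivation differentiates a Lagrangian, equates the Karush–Kuhn–Tucker conditions in pairs, and takes logarithmic limits. There are three cases for the first theorem and ten for the second, which also uses L'Hôpital's rule.

The simplest alternative known to us is the large deviations approach. Glynn and Juneja [4] developed it for selecting the best design. Szechtman and Yücesan [5], in the work closest to ours, applied it to feasibility determination, where normal output gives the same proportions as the first rule of [1]. Gao and Chen [6] treated feasibility under several constraints. The large deviations approach compares the error probability with its largest term, computes the exponential decay rate of each term for fixed sampling fractions, and maximizes the smallest rate. To conclude that the finite-budget maximizers converge, one must also justify exchanging the limit with the maximization.

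Related ideas appear in the bandit literature. Locatelli et al. [7] use the principle that sample size times squared gap should be equal across arms. Tao et al. [8] and Ouhamma et al. [9] minimize a sum of exponential bounds on the errors. The explicit minimizer in [9] differs from the proportional rule by a constant once every arm is sampled, which anticipates our bounded-distance conclusion for that surrogate objective. Shi et al. [10] study the difference between finite-budget and asymptotic optimality in feasibility determination.

In this paper, we prove both theorems of [1], in their model with fixed estimates, without computing a decay rate. We borrow the comparison with the largest term from [4]. We also borrow the counting fact, familiar from [7], that some design receives no more than its proportional share. The simplification comes from combining these with a standard property of the normal tail: a constant *factor* in probability is absorbed by a constant *shift* in sample size. This one-line inequality replaces both the tail asymptotics and the exchange of limits, and it gives bounds at every budget. The whole argument is in Appendix A, and Appendix B reads off the two rules.

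Section II sets up the two problems, and Section III states the results. Section IV gives an example on their sharpness, and Section V concludes. The proofs are in the Appendix.

## II. Problem Statement

Design $i\in\{1,\dots,K\}$ has a known complexity, a sample mean $\bar J_i$, and a variance $\sigma_i^2>0$. An *allocation of budget $T$* is a real vector $N=(N_1,\dots,N_K)$ with $N_i\ge0$ and $\sum_iN_i=T$. Under $N$, the performances have independent posterior distributions

$$\tilde J_i\sim\mathcal N(\bar J_i,\sigma_i^2/N_i).$$

As in the derivations of [1], $\bar J_i$ and $\sigma_i$ stay fixed while $N$ varies. Probabilities at $N_i=0$ are defined by their limits as $N_i\downarrow0$. The two objectives below are then continuous on a compact simplex, so they attain their maxima.

### A. Selecting m Simplest Good Enough Designs

A design is good enough when its performance is below a given level $J_0$. Let $h$ be the lowest complexity level such that at least $m$ designs of complexity at most $h$ have $\bar J_i<J_0$. If there is no such level, let $h$ be the highest one. Let $A$ be the set of designs of complexity at most $h$.

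We assume $\bar J_i\ne J_0$ for $i\in A$, since otherwise the rules of [1] divide by zero. Put

$$\hat S_s=\{i\in A:\bar J_i<J_0\},\qquad \hat S_I=A\setminus\hat S_s .$$

The first problem is to maximize, over allocations of budget $T$,

$$P(CS_m)=\prod_{i\in\hat S_s}\Pr\{\tilde J_i<J_0\}\prod_{i\in\hat S_I}\Pr\{\tilde J_i\ge J_0\}.\tag{1}$$

### B. Selecting the Best m Simplest Good Enough Designs

In the second problem, ties in complexity are broken by performance. Divide $\hat S_s$ into three parts:

- $\hat S_{b^-}$ contains its designs of complexity below $h$.
- $\hat S_{bl}$ contains the $m-|\hat S_{b^-}|$ remaining designs with the smallest sample means, or all remaining designs if there are fewer.
- $\hat S_a$ contains the rest.

Suppose $\hat S_a\neq\varnothing$, so that $\hat S_{bl}\ne\varnothing$ too. Let $[r]$ have the largest sample mean in $\hat S_{bl}$, and let $[r+1]$ have the smallest in $\hat S_a$. We assume these two means differ, again so that the rule is defined. Fix any $\mu$ with $\bar J_{[r]}<\mu<\bar J_{[r+1]}$. The objective in [1] is the following lower bound on the probability of correct selection:

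$$\begin{aligned}APCS_b={}&\prod_{i\in\hat S_{b^-}}\Pr\{\tilde J_i<J_0\}\prod_{i\in\hat S_{bl}}\Pr\{\tilde J_i\le\mu\}\\&\times\prod_{i\in\hat S_a}\Pr\{\mu\le\tilde J_i<J_0\}\prod_{i\in\hat S_I}\Pr\{\tilde J_i\ge J_0\}.\end{aligned}\tag{2}$$

The value of $\mu$ chosen in [1] lies in this range, and it is treated as a constant in the proof of Theorem 3 there. If $\hat S_a=\varnothing$, no comparison between designs is needed, and $APCS_b$ is (1).

## III. Main Results

### A. A Common Allocation Rule

Both objectives have the form

$$P(N)=\Pr\{\tilde J_i\in I_i\text{ for all }i\in A\},\tag{3}$$

where $A\neq\varnothing$ and each $I_i$ is a fixed half-line or bounded interval with $\bar J_i$ in its interior. Let $d_i>0$ be the distance from $\bar J_i$ to the nearest endpoint of $I_i$. Put $w_i=\sigma_i^2/d_i^2$ for $i\in A$ and $w_i=0$ otherwise, and define

$$W=\sum_{i=1}^Kw_i,\qquad N_i^*(T)=\frac{w_i}{W}\,T,\qquad c=2\ln(2K).$$

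**Theorem 1.** *Let $P$ be as in (3), let $T>0$, and let $N$ be any allocation of budget $T$.*

*(a) $1-P(N^*(T))\le 2K\,(1-P(N))$.*

*(b) $P(N^*(T+cW))>P(N)$.*

*(c) If $P(N)\ge P(N^*(T))$, and in particular if $N$ is a maximizer, then $|N_i-N_i^*(T)|\le cW$ for every $i$.*

*Consequently, $N^*(T)$ **asymptotically maximizes** $P$ in the following sense. For any choice of maximizers $N^{\rm opt}(T)$, as $T\to\infty$,*

$$\frac{N_i^{\rm opt}(T)}{T}\to\frac{w_i}{W}\quad\text{for all }i,\qquad \frac1T\ln\frac{1-P(N^*(T))}{1-P(N^{\rm opt}(T))}\to0.\tag{4}$$

*Remark 1.* The first limit in (4) identifies the limiting optimal fractions, which are what the derivation in [1] computes. Their existence is part of our conclusion. The second limit is optimality of the error exponent, the criterion of the large deviations approach. Both hold with error $O(1/T)$.

### B. Selecting m Simplest Good Enough Designs

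**Corollary 2** (Theorem 1 of [1]). *In the setting of Section II-A, $P(CS_m)$ is asymptotically maximized by the rule*

$$N_i\propto\frac{\sigma_i^2}{(\bar J_i-J_0)^2}\quad\text{for }i\in\hat S_s\cup\hat S_I,\qquad N_i=0\quad\text{otherwise}.\tag{5}$$

*This rule also satisfies (a)–(c) of Theorem 1.*

### C. Selecting the Best m Simplest Good Enough Designs

**Corollary 3** (Theorem 3 of [1]). *In the setting of Section II-B, if $\hat S_a\ne\varnothing$, then $APCS_b$ is asymptotically maximized by the rule*

$$N_i\propto\begin{cases}\dfrac{\sigma_i^2}{(\bar J_i-\mu)^2},& i\in\hat S_{bl},\ \text{ or } i\in\hat S_a\text{ and }\bar J_i\le\frac{\mu+J_0}{2},\\[2ex]\dfrac{\sigma_i^2}{(\bar J_i-J_0)^2},& i\in\hat S_{b^-}\cup\hat S_I,\ \text{ or } i\in\hat S_a\text{ and }\bar J_i>\frac{\mu+J_0}{2},\\[2ex]0,&\text{otherwise},\end{cases}\tag{6}$$

*with one common constant of proportionality. If $\hat S_a=\varnothing$, it is asymptotically maximized by (5). In either case the rule also satisfies (a)–(c) of Theorem 1.*

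### D. Two Variants

The derivations in [1] treat the $N_i$ as real numbers and $\mu$ as a constant. The algorithms there use whole replications and compute $\mu$ from the allocation:

$$\mu(N)=\frac{\hat\sigma_{[r+1]}\bar J_{[r]}+\hat\sigma_{[r]}\bar J_{[r+1]}}{\hat\sigma_{[r]}+\hat\sigma_{[r+1]}},\qquad\hat\sigma_i=\frac{\sigma_i}{\sqrt{N_i}}.\tag{7}$$

The next result shows that maximizers still follow the rule when either feature is built into the optimization. It is not needed for Corollaries 2 and 3. A subscript $\mu$ indicates dependence on the value of $\mu$ in (2).

**Proposition 4.**

*(i) If $T$ is a positive integer and $N$ maximizes (3) over integer allocations of budget $T$, then $|N_i-N_i^*(T)|\le cW+K$ for all $i$.*

*(ii) In the setting of Section II-B, suppose $\hat S_a\neq\varnothing$. Then $W_\mu$ has a minimum $W_0$ over $\bar J_{[r]}<\mu<\bar J_{[r+1]}$. Suppose $T\ge2cW_0$ and $N$ maximizes $P_{\mu(N)}(N)$ over allocations of budget $T$ with $N_{[r]},N_{[r+1]}>0$. Then each $N_i$ is within $2cW_0$ of the value prescribed by (6) with $\mu=\mu(N)$.*

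## IV. A Numerical Example

One might hope that the ratio of error probabilities in (4) tends to one. This fails already for two designs.

Take $K=2$, $m=1$, equal complexities, $J_0=0$, $(\bar J_1,\bar J_2)=(-1,1)$, and $(\sigma_1,\sigma_2)=(1,2)$. Rule (5) gives $N^*=(\tau,4\tau)$ with $\tau=T/5$. Compare it with $N=(\tau+2,\,4\tau-2)$.

Let $G(x)=\Pr\{Z^2>x\}$ for a standard normal $Z$. Under $N^*$, each design is misclassified with probability $G(\tau)/2$. Under $N$, the two probabilities are $G(\tau+2)/2$ and $G(\tau-\frac12)/2$. For fixed $y$, L'Hôpital's rule gives $G(\tau+y)/G(\tau)\to e^{-y/2}$. The probability of two simultaneous errors is $O(G(\tau)^2)$, so

$$\frac{1-P(N)}{1-P(N^*)}\to\frac{e^{-1}+e^{1/4}}{2}\approx0.826 .$$

Moving two replications thus lowers the error probability by about 17% for all large budgets. The factor in Theorem 1(a) therefore cannot be replaced by $1+o(1)$. We do not claim that $2K$ is the best constant.

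## V. Conclusion

Under the normal model with fixed estimates, both rules of [1] follow from one observation. If a design $i\in A$ receives $cw_i$ fewer replications than the rule prescribes, its error probability alone exceeds the total error probability of the rule. A maximizer therefore cannot give any design much less than its share. Since the budget is fixed, it cannot give any design much more. The sequential algorithms of [1], in which the estimates change during sampling, are not analyzed here.

## VI. Appendix

### A. Proof of Theorem 1

Let $Z$ be standard normal, and for $x\ge0$ let

$$G(x)=\Pr\{Z^2>x\}=\int_x^\infty\frac{e^{-u/2}}{\sqrt{2\pi u}}\,du .$$

This function is decreasing. Substituting $u+c$ for $u$ and using $e^{-c/2}=1/(2K)$ gives

$$K\,G(x+c)=\frac12\int_x^\infty\frac{e^{-u/2}}{\sqrt{2\pi(u+c)}}\,du<\frac12\,G(x).\tag{8}$$

For an allocation $N$ of any budget, put $s(N)=\min_{i\in A}N_i/w_i$. The event $\tilde J_i\notin I_i$ requires $|\tilde J_i-\bar J_i|\ge d_i$, which has probability $G(N_i/w_i)$. It is forced by a deviation of more than $d_i$ toward the nearest endpoint, which has half that probability. Using a design that attains $s(N)$ for the lower bound, and the union bound for the upper bound, we get

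$$\tfrac12\,G(s(N))\le1-P(N)\le K\,G(s(N)).\tag{9}$$

By continuity, this also holds when some $N_i=0$. Combining (8) and (9), for any two allocations,

$$s(N')\ge s(N)+c\quad\Longrightarrow\quad 1-P(N')\le K\,G(s(N)+c)<\tfrac12\,G(s(N))\le 1-P(N).\tag{10}$$

Now let $N$ have budget $T$, and write $N^*=N^*(T)$. Summing the inequalities $w_i\,s(N)\le N_i$ gives

$$s(N)\le T/W=s(N^*).$$

Part (a) follows from (9). Part (b) follows from (10), because $s(N^*(T+cW))=T/W+c$.

For (c), if $P(N)\ge P(N^*)$, then (10) forces $s(N)>T/W-c$. Hence, for every $i$,

$$N_i^*-N_i\le cw_i\le cW,\qquad N_i-N_i^*=\sum_{j\ne i}(N_j^*-N_j)\le\sum_{j\ne i}cw_j\le cW.\tag{11}$$

For $i\notin A$, the first inequality holds because $N_i^*=w_i=0$.

Finally, (c) gives the first limit in (4). By (a), the ratio in the second limit lies in $[1,2K]$. ∎

### B. Proofs of Corollaries 2 and 3

By Theorem 1, it suffices to identify $d_i$. In (1), every interval has the single endpoint $J_0$, which gives (5). This also covers $APCS_b$ when $\hat S_a=\varnothing$.

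In (2), the single endpoint is $J_0$ for $i\in\hat S_{b^-}\cup\hat S_I$, and it is $\mu$ for $i\in\hat S_{bl}$. For $i\in\hat S_a$ the interval is $[\mu,J_0)$. A nearest endpoint is then $\mu$ if $\bar J_i\le(\mu+J_0)/2$, and $J_0$ otherwise. This gives (6). ∎

### C. Proof of Proposition 4

(i) The bound is trivial if $T\le K$. Otherwise, round up each coordinate of $N^*(T-K)$ and assign any unused budget arbitrarily. This gives an integer allocation $N'$ of budget $T$ with $s(N')\ge(T-K)/W$. Since $P(N)\ge P(N')$, (10) gives $s(N)>T/W-(c+K/W)$. Now repeat (11) with $c+K/W$ in place of $c$.

(ii) Write $a=\bar J_{[r]}$ and $b=\bar J_{[r+1]}$. The function $W_\mu$ is continuous on $(a,b)$ and tends to infinity at both ends, so it has a minimizer $\mu_0$.

We have $b-\mu_0\le J_0-b$. Otherwise, every sample mean in $\hat S_a$ would be strictly nearer to $J_0$ than to $\mu_0$. A small increase of $\mu$ would then lower the weights in $\hat S_{bl}$ and change no others, contradicting minimality.

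Thus, at $\mu_0$, we have $d_{[r]}=\mu_0-a$ and $d_{[r+1]}=b-\mu_0$. The allocation $N'=N^*_{\mu_0}(T)$ therefore satisfies

$$\frac{\mu_0-a}{\hat\sigma_{[r]}}=\sqrt{T/W_0}=\frac{b-\mu_0}{\hat\sigma_{[r+1]}},$$

which by (7) says that $\mu(N')=\mu_0$.

Let $\mu=\mu(N)$. Since $N$ is a maximizer, $P_\mu(N)\ge P_{\mu_0}(N')$. The bounds (9) hold for both objectives with the same $G$ and $K$, so the chain in (10) applies to this pair. It yields

$$\frac{T}{W_\mu}\ge s_\mu(N)>\frac{T}{W_0}-c\ge\max\Big\{\frac{T}{W_\mu}-c,\ \frac{T}{2W_0}\Big\}.$$

The first term of the maximum allows us to repeat (11), so each $N_i$ is within $cW_\mu$ of the value prescribed by (6). The second term gives $W_\mu\le2W_0$. ∎

## References

[1] S. Yan, E. Zhou, and C.-H. Chen, "Efficient selection of a set of good enough designs with complexity preference," *IEEE Transactions on Automation Science and Engineering*, 2012.

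[2] C.-H. Chen, J. Lin, E. Yücesan, and S. E. Chick, "Simulation budget allocation for further enhancing the efficiency of ordinal optimization," *Discrete Event Dynamic Systems*, vol. 10, pp. 251–270, 2000.

[3] C.-H. Chen, D. He, M. Fu, and L. H. Lee, "Efficient simulation budget allocation for selecting an optimal subset," *INFORMS Journal on Computing*, vol. 20, no. 4, pp. 579–595, 2008.

[4] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proceedings of the 2004 Winter Simulation Conference*, 2004.

[5] R. Szechtman and E. Yücesan, "A new perspective on feasibility determination," in *Proceedings of the 2008 Winter Simulation Conference*, 2008, pp. 273–280.

[6] S. Gao and W. Chen, "Efficient feasibility determination with multiple performance measure constraints," *IEEE Transactions on Automatic Control*, 2017.

[7] A. Locatelli, M. Gutzeit, and A. Carpentier, "An optimal algorithm for the thresholding bandit problem," in *Proceedings of the International Conference on Machine Learning*, 2016. arXiv:1605.08671.

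[8] C. Tao, S. Blanco, J. Peng, and Y. Zhou, "Thresholding bandit with optimal aggregate regret," in *Advances in Neural Information Processing Systems*, 2019. arXiv:1905.11046.

[9] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet, "Online sign identification: Minimization of the number of errors in thresholding bandits," in *Advances in Neural Information Processing Systems*, 2021. arXiv:2110.09133.

[10] Z. Shi, Y. Peng, L. Shi, C.-H. Chen, and M. C. Fu, "Dynamic sampling allocation under finite simulation budget for feasibility determination," *INFORMS Journal on Computing*, doi:10.1287/ijoc.2020.1057.
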